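\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}
\usetikzlibrary{automata,arrows.meta}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\So}{\Sigma_{o}}
\newcommand{\Suo}{\Sigma_{uo}}
\newcommand{\To}{T_{o}}
\newcommand{\Tuo}{T_{uo}}
\newcommand{\PT}{P_{T}}
\newcommand{\PSPACE}{\textsc{PSpace}\xspace}

\begin{document}

\title{A Short Proof That Verifying Relabeling\\ Observation Consistency is PSpace-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relabeling observation consistency (ROC) is one of the conditions under which a template-based supervisor of a partially observed multi-agent system is maximally permissive. Masopust proved that verifying ROC for finite automata is \textsc{PSpace}-complete, and that hardness needs only two observable events, together with one unobservable event for nondeterministic plants and two for deterministic plants. We give a shorter proof of this theorem, with the same alphabet sizes and from the same hard problem, universality of binary automata with all states final. Both lower bounds come from one plant, which has linearly many states and is defined by four transition rules. The upper bound compares three copies of the plant over its own alphabet and needs no encoding of pairs of strings.
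\end{abstract}

\begin{IEEEkeywords}
Discrete-event systems, Multi-agent systems, Partial observation, Relabeling, Computational complexity
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A multi-agent discrete-event system consists of groups of agents, each group made of copies of one template. Liu \emph{et al.}~\cite{LCL19,LKL22} control such a system through a \emph{relabeling}, which sends corresponding events of the copies to one template event. The supervisor is computed on the template level, and its size does not grow with the number of agents.

Under partial observation, their guarantee of maximal permissiveness assumes, among other things, that the relabeling is \emph{relabeling observation consistent} (ROC)~\cite{LKL22}. The condition concerns two views of a plant string, its relabeling and its observation. If the plant can produce each of two views separately, and the views do not contradict each other, then a single string of the plant must produce both.

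Masopust~\cite[Sec.~4]{Mas26} proved that verifying ROC is \PSPACE-complete; we know of no other proof. For the upper bound, he restates ROC in terms of pairs of strings, encodes the pairs bijectively over a new alphabet, and tests an inclusion between languages of codes. For the lower bounds, he establishes a normal form of the universality problem and gives two reductions from it, one for nondeterministic and one for deterministic plants. The second attaches to every state a complete binary tree that addresses the transitions, and adds a separate branch generating all observations. Its analysis determines the relabeled language of the plant and goes through the resulting pairs of views.

\subsubsection*{Contributions}
We reprove the theorem with all its restrictions on the alphabets (Theorem~\ref{thm:complete}). The main simplification is in the lower bounds, which become a single reduction (Lemma~\ref{lem:hard}). The plant holds a set of candidate states of the given automaton, and unobservable events narrow the set down. If an observable event comes while several candidates remain, the plant \emph{restarts}. A restart is harmless for a universal automaton, and it cannot occur after sufficiently many unobservable events. The plant therefore need not enforce any format on its strings. This removes the trees, the addresses, the separate branch, and the computation of the relabeled language, and the normal form shrinks to one added state. For an automaton with $n$ states and $k$ transitions, the plant has at most $n+k+2$ states, compared with $O(nk)$ for the deterministic plant of~\cite{Mas26}.

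Our upper bound (Lemma~\ref{lem:upper}) keeps the idea of~\cite{Mas26} that ROC is an inclusion of regular languages. We state the inclusion over the alphabet of the plant, where no code has to be defined or shown to be unique.

\subsubsection*{Related constructions}
From~\cite{Mas26} we also take the problem to reduce from, the relabeling used in the reduction, and the use of the strings $a^*$ to supply template strings. Resolving nondeterminism by unobservable events is a standard device; see, e.g.,~\cite[App.~C]{BM21}. Transitions back to the initial state occur in the universality reduction of Kao \emph{et al.}~\cite[Lem.~2]{KRS09}, and Abu Nassar and Almagor~\cite[App.~A]{AA21} replace arbitrary branching by binary branching while preserving universality. The hierarchical and the local counterparts of ROC are studied in~\cite{MKMJ26} and~\cite{MasLOC}, respectively.

\section{Preliminaries}\label{sec:prelim}
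All automata in this paper have all states final. A \emph{nondeterministic finite automaton} (NFA) is thus a tuple $G=(Q,\Sigma,\delta,I)$ with states $Q$, alphabet $\Sigma$, transitions $\delta\subseteq Q\times\Sigma\times Q$, and initial states $I\subseteq Q$. For $S\subseteq Q$ and $w\in\Sigma^*$, let $\delta(S,w)$ be the set of states reached from $S$ by paths labeled $w$. We say that $S$ \emph{reads} $w$ if $\delta(S,w)\neq\emptyset$; in particular, the empty set reads nothing. The language $L(G)$ consists of the strings read by $I$, and it is prefix-closed. The automaton is \emph{deterministic} (DFA) if it has one initial state and at most one transition for each state and event.

Let $\Sigma$ be partitioned into observable events $\So$ and unobservable events $\Suo$, and let a template alphabet $T$, disjoint from $\Sigma$, be partitioned likewise into $\To$ and $\Tuo$. The morphisms $P\colon\Sigma^*\to\So^*$ and $\PT\colon T^*\to\To^*$ erase the unobservable events and keep the others. A \emph{relabeling} is a surjection $R\colon\Sigma\to T$ with $R(\So)\subseteq\To$ and $R(\Suo)\subseteq\Tuo$, applied to strings letter by letter. For every $z\in\Sigma^*$, it satisfies
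\begin{equation}\label{eq:comm}
  \PT(R(z))=R(P(z))\,.
\end{equation}

\begin{definition}[ROC~{\cite[Def.~1]{LKL22}}]\label{def:roc}
Let $L\subseteq\Sigma^*$ be prefix-closed. The relabeling $R$ is \emph{ROC} with respect to $L$ and $P$ if, whenever $s\in L$ and $t'\in R(L)$ satisfy $\PT(R(s))=\PT(t')$, some $s'\in L$ satisfies $R(s')=t'$ and $P(s')=P(s)$. We call $s'$ a \emph{witness} for $s$ and $t'$.
\end{definition}

\begin{problem}[ROC verification]\label{prob:roc}
The input is an NFA $G$, the partition of its alphabet, and a relabeling $R$. The question is whether $R$ is ROC with respect to $L(G)$ and $P$.
\end{problem}

We use two results without proof. The first is Savitch's theorem~\cite{Sav70}: nondeterministic polynomial space equals \PSPACE, a class closed under complement. The second is due to Kao \emph{et al.}~\cite[Lem.~2]{KRS09}: given an NFA $A$ over $\{a,b\}$ with one initial state and all states final, it is \PSPACE-hard to decide whether $A$ is \emph{universal}, that is, whether $L(A)=\{a,b\}^*$.

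\section{ROC Verification is \PSPACE-Complete}\label{sec:complete}

\subsection{The Upper Bound}\label{ssec:upper}
For $L=L(G)$, we collect the strings that agree with a string of $L$ in the relabeling, in the observation, and in both:
\begin{align*}
  L_R    &= R^{-1}(R(L))\,, \qquad L_P = P^{-1}(P(L))\,,\\
  L_{RP} &= \textstyle\bigcup_{s'\in L}\bigl(R^{-1}(R(s'))\cap P^{-1}(P(s'))\bigr)\,.
\end{align*}

\begin{lemma}\label{lem:upper}
The relabeling $R$ is ROC with respect to $L$ and $P$ if and only if $L_R\cap L_P\subseteq L_{RP}$. This inclusion is decidable in polynomial space.
\end{lemma}
\begin{proof}
Assume ROC and let $z\in L_R\cap L_P$. Put $t'=R(z)\in R(L)$ and choose $s\in L$ with $P(s)=P(z)$. Then $\PT(R(s))=\PT(t')$ by~\eqref{eq:comm}, and a witness for $s$ and $t'$ shows that $z\in L_{RP}$. Conversely, assume the inclusion and let $s$ and $t'$ be as in Definition~\ref{def:roc}, so that $\PT(t')=R(P(s))$. Take any $R$-preimage of $t'$ and overwrite its observable letters, in order, by those of $P(s)$. The resulting string $z$ has $R(z)=t'$ and $P(z)=P(s)$. Hence $z\in L_R\cap L_P\subseteq L_{RP}$, which provides a witness.

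Each of the three languages has an NFA on the states of $G$. For $L_R$, add to every transition $(p,c,q)$ all transitions $(p,d,q)$ with $R(d)=R(c)$. For $L_{RP}$, do so only for unobservable $c$; indeed, two strings with the same relabeling have the same observation exactly when they differ only at unobservable positions. For $L_P$, turn the unobservable transitions into $\varepsilon$-transitions, and then add self-loops under all unobservable events to all states. To refute the inclusion, guess a string letter by letter, storing only the sets of states reached in the three automata, and accept when the first two sets are nonempty and the third is empty. Savitch's theorem completes the proof.
\end{proof}

\subsection{Hardness}\label{ssec:hard}
The reduction uses unobservable events $u$ and $v$, and its correctness does not depend on their being distinct. Taking $u\neq v$ gives the result for DFAs, and taking $u=v$ gives the result for NFAs.

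\begin{lemma}\label{lem:hard}
ROC verification with $|\So|=2$ and $|\To|=|\Tuo|=1$ is \PSPACE-hard for DFAs with $|\Suo|=2$, and for NFAs with $|\Suo|=1$.
\end{lemma}
\begin{proof}
Let $A$ be an NFA over $\{a,b\}$ with states $1,\dots,n$, initial state $1$, and $k$ transitions. Add a state $0$ with a self-loop under $a$, denote the resulting transition relation by $\delta$, and put $I=\{0,1\}$. The set $I$ reads exactly the strings of $L(A)\cup a^*$.

Let $\So=\{a,b\}$ and $\Suo=\{u,v\}$, with $R(a)=R(b)=\hat a$ and $R(u)=R(v)=\hat u$. The states of the plant $G$ are nonempty subsets $S$ of $\{0,\dots,n\}$, its only initial state is the set $I$, and its transitions are, for $c\in\{a,b\}$,
\begin{align*}
  S&\xrightarrow{\,u\,}\{\min S\}\,, &
  S&\xrightarrow{\,c\,}\delta(S,c) &&\text{if } |S|=1\,,\\
  S&\xrightarrow{\,v\,}S\setminus\{\min S\}\,, &
  S&\xrightarrow{\,c\,}I &&\text{if } |S|>1\,.
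\end{align*}
Transitions to the empty set and unreachable states are omitted; see Fig.~\ref{fig:plant}. Every reachable state is $I$, a singleton, or a set $\delta(\{q\},c)$ with $q\ge1$ from which zero or more smallest elements have been deleted. Hence $G$ has at most $1+(n+1)+k$ states and is computable in polynomial time. It is a DFA if $u\neq v$. We show that $A$ is universal if and only if $R$ is ROC with respect to $L=L(G)$ and $P$. In what follows, ``reads'' always refers to $\delta$.

Assume that $A$ is universal, so that $I$ reads every string. Let $s$ and $t'$ be as in Definition~\ref{def:roc}; then $t'$ has one $\hat a$ for each letter of $P(s)$. Starting from $I$, we take one transition of $G$ for each letter of $t'$, consuming the next letter of $P(s)$ at each $\hat a$. We maintain the invariant that \emph{the current state $S$ reads the unconsumed suffix $y$ of $P(s)$}. At $\hat u$, one of the sets $\{\min S\}$ and $S\setminus\{\min S\}$ reads $y$, because their union does, and we move to it. At $\hat a$, we write $y=cy'$ and move under $c$; the target is $\delta(S,c)$ or $I$, and both read $y'$. The label of the resulting path is a witness for $s$ and $t'$.

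Assume that $R$ is ROC, and let $w\in\{a,b\}^*$ and $m=|wb|$. The state $I$ has self-loops under $a$ and $b$, so $wb\in L$. The event $u$ leads from $I$ to $\{0\}$, which has self-loops under $u$ and $a$, so $(u^na)^m\in L$. By ROC, $G$ has a path from $I$ whose label has the observation $wb$ and the relabeling $(\hat u^n\hat a)^m$. An unobservable transition leads from $S$ to a subset of $S$, which is proper unless $|S|=1$. Since $|S|\le n+1$, the path is at a singleton after every block of $n$ unobservable events. Each of its observable transitions therefore has the form $S\xrightarrow{c}\delta(S,c)$, and by induction the path ends in a nonempty subset of $\delta(I,wb)$. As $wb\notin a^*$, we obtain $wb\in L(A)$, and hence $w\in L(A)$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth[length=2mm]}, font=\small,
    every state/.style={minimum size=9mm, inner sep=0pt}]
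  \node[state] (z)  at (0,0)      {$\{0\}$};
  \node[state] (i)  at (2,0)      {$\{0,1\}$};
  \node[state] (p)  at (4.4,0)    {$\{1\}$};
  \node[state] (pq) at (3.2,-1.9) {$\{1,2\}$};
  \node[state] (q)  at (6.2,-1.9) {$\{2\}$};
  \draw[->] (1.3,-0.8) -- (i);
  \path[->] (z)  edge[loop above] node {$a,u$} (z)
            (i)  edge[loop above] node {$a,b$} (i)
            (p)  edge[loop above] node {$u$} (p)
            (q)  edge[loop above] node {$u$} (q)
            (i)  edge node[above] {$u$} (z)
            (i)  edge node[above] {$v$} (p)
            (p)  edge[bend left=15] node[right] {$a$} (pq)
            (pq) edge[bend left=15] node[left] {$u$} (p)
            (pq) edge node[left] {$a,b$} (i)
            (pq) edge node[below] {$v$} (q)
            (q)  edge node[above right] {$b$} (p);
\end{tikzpicture}
\caption{The plant of Lemma~\ref{lem:hard} for the two-state NFA $A$ with the transitions $(1,a,1)$, $(1,a,2)$, and $(2,b,1)$. The edge from $\{1,2\}$ to $\{0,1\}$ is a restart. Here $b\notin L(A)$, and there is no witness for $s=b$ and $t'=\hat u\hat u\hat a$: two unobservable events lead to $\{0\}$ or $\{1\}$, neither of which enables $b$.}
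\label{fig:plant}
\end{figure}

\begin{theorem}[Masopust~\cite{Mas26}]\label{thm:complete}
For NFAs as well as for DFAs, ROC verification is \PSPACE-complete. It remains so if $|\So|=2$ and $|\To|=|\Tuo|=1$, with $|\Suo|=1$ for NFAs and $|\Suo|=2$ for DFAs.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper} and~\ref{lem:hard}.
\end{proof}

\section{Conclusion}\label{sec:concl}
ROC can be verified in polynomial space because a template string and an observation that fit together are the two views of one string over the plant alphabet, and that string can be guessed. It is hard because it quantifies over all template strings of the plant, among them those that leave enough unobservable steps to resolve every nondeterministic choice. The remaining template strings need not be excluded by the construction, since a restart gives them witnesses whenever the given automaton is universal. The deterministic and the nondeterministic lower bound then differ only in whether two events have the same name.

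\end{document}
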